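\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\title{A Short Proof of the Capacity of Private Information Retrieval with Partially Known Private Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider private information retrieval (PIR) of one out of $K$ messages from $N$ replicated, non-colluding databases by a user who has already cached $M<K$ messages obtained from these databases. A database knows which messages it supplied, and must learn nothing more about the cached indices or the desired index. Wei, Banawan and Ulukus showed that the capacity is $\left(1+\frac1N+\cdots+\frac1{N^{K-M-1}}\right)^{-1}$. We give a short, self-contained proof for all $N$, all $M<K$, and every division of the cache among the databases. The simplification lies mainly in the scheme. Each message is cut into $N$ blocks, which are read as polynomials with prescribed roots over a field with at least $N^K$ elements. A database adds one block from each message and returns the sum without its lowest $N^M$ coefficients. Privacy holds because each query is a uniformly random vector, and the user decodes by two interpolation steps. The converse is the Sun--Jafar induction, condensed to one inequality.
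\end{abstract}

\section{Introduction}

Private information retrieval (PIR), introduced by Chor et al.~\cite{Chor}, asks how a user can download one of $K$ messages from $N$ non-communicating databases while hiding its choice from each of them. Sun and Jafar \cite{SJ} proved that, for long messages, the least possible download per desired symbol is $1+\frac1N+\cdots+\frac1{N^{K-1}}$. The reciprocal of this cost is called the capacity.

Kadhe et al.~\cite{Kadhe} considered a user who already holds $M$ messages, whose identities must also be hidden, and solved the case of one database. Chen, Wang and Jafar \cite{CWJ} solved the general case: the optimal cost is the Sun--Jafar cost for $K-M$ messages. Wei, Banawan and Ulukus \cite{WBU} showed that the answer is unchanged when the side information is prefetched from the databases themselves, so that each database knows a part of it. Their theorem is the subject of this paper.

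The schemes in \cite{CWJ,WBU} have two layers. The inner layer is the Sun--Jafar query table. It is built in rounds, and each round reuses sums requested from the other databases in the preceding round. Its privacy rests on random permutations of the message symbols and on the symmetry of the table. The outer layer is a systematic MDS code that compresses the answers. Three binomial sums then count the entries of the table, the entries known to the user, and the desired symbols. Erhili and Heidarzadeh \cite{EH} avoid both layers and achieve a far smaller message size, but only when $N\geq M+1$. Their query distribution is defined by alternating binomial sums, and its privacy is verified by a case analysis. The more recent randomized scheme in \cite{HB} protects the side information when $M=1$. To our knowledge, the two-layer argument has remained the simplest one that covers all parameters.

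In this paper, we replace the two layers by one formula: an answer is a truncated sum of $K$ polynomials. The polynomials have prescribed roots, and the same roots serve two purposes. They let the user restore the truncated coefficients, and they let the user separate the desired message from the interference. The proof needs no query table, no permutations and no binomial sums. Beyond basic properties of entropy, it uses only the fact that a polynomial of degree less than $r$ is determined by its values at $r$ points.

The construction builds on two earlier ideas. First, the queries are essentially those of Tian, Sun and Chen \cite{TSC} for PIR without side information; see \cite{Chor,SRR} for precursors. The roots play the part of the dummy zero symbol in \cite{TSC}: at any one evaluation point, our untruncated sums form a copy of that code with shifted indices. Second, the truncation is a Reed--Solomon form of the redundancy removal in \cite{CWJ}. Our contribution is the polynomial encoding that merges the two ideas, and the short proof that results. For the converse we claim no new idea. It is the induction of \cite{SJ}, also used in \cite{CWJ,WBU}, applied to a quantity that does not depend on the desired index. This lets one inequality replace the interference lemma and the induction lemma of \cite{WBU}.

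\section{System Model}

We use the model of \cite{WBU}. Write $[K]=\{1,\dots,K\}$. Each of $N$ databases stores the messages $W_1,\dots,W_K$, which are independent and uniform on $\FF^L$ for a finite field $\FF$. Entropy is measured in symbols of $\FF$, so $H(W_k)=L$. For $S\subseteq[K]$, let $W_S=(W_k)_{k\in S}$.

In the \emph{prefetching phase}, database $n$ gives the user the messages indexed by a set $\HH_n$ of size $m_n$. These sets are disjoint, and their union $\HH$ has size at most $M$, where $0\leq M<K$. The vector $\mathbf m=(m_1,\dots,m_N)$ is the prefetching strategy.

In the \emph{retrieval phase}, the user wants $W_\theta$ for some $\theta\notin\HH$. It sends a query $Q_n^{[\theta,\HH]}$ to database $n$ and receives an answer $A_n^{[\theta,\HH]}$. For each value of $(\theta,\HH)$, the queries are independent of the messages, and each answer is determined by its query and the messages:
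\begin{align}
I\big(W_{[K]};Q_{1:N}^{[\theta,\HH]}\big)&=0, \label{indep}\\
H\big(A_n^{[\theta,\HH]}\mid Q_n^{[\theta,\HH]},W_{[K]}\big)&=0. \label{answer}
\end{align}
The \emph{privacy constraint} is
\begin{align}
\big(Q_n^{[\theta,\HH]},A_n^{[\theta,\HH]},W_{[K]},\HH_n\big)\sim
\big(Q_n^{[\theta',\HH']},A_n^{[\theta',\HH']},W_{[K]},\HH_n\big), \label{privacy}
\end{align}
where $\sim$ denotes equality in distribution. It must hold for all $n$, all caches $\HH,\HH'$ of equal size that contain $\HH_n$, and all $\theta\notin\HH$, $\theta'\notin\HH'$. The \emph{reliability constraint} is that, for all $\HH$ and $\theta\notin\HH$,
\begin{align}
H\big(W_\theta\mid W_{\HH},Q_{1:N}^{[\theta,\HH]},A_{1:N}^{[\theta,\HH]}\big)\leq\delta,
\qquad\text{where }\delta=o(L). \label{reliability}
\end{align}

The download cost is $D=\sum_{n=1}^N H\big(A_n^{[\theta,\HH]}\big)$. Let $D^*(\mathbf m)$ be the infimum of the limiting values of $D/L$, as $L\to\infty$, over schemes with strategy $\mathbf m$ that satisfy \eqref{indep}--\eqref{reliability}. The optimal normalized download cost is $D^*=\min_{\mathbf m}D^*(\mathbf m)$, and the capacity is $1/D^*$.

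For achievability, it is enough to give a zero-error scheme for one message length, since longer messages can be handled segment by segment with the same queries. We may also assume that $\FF$ is as large as we wish, since grouping symbols into elements of an extension field leaves $D/L$ unchanged.

\section{Main Results}

We give a new proof of the following theorem.

\begin{theorem}[Wei, Banawan and Ulukus \cite{WBU}]\label{main}
Let $N\geq1$ and $0\leq M<K$. For PIR with partially known private side information,
\begin{align}
D^*=1+\frac1N+\cdots+\frac1{N^{K-M-1}}. \label{cost}
\end{align}
Moreover, $D^*(\mathbf m)$ has this value for every strategy $\mathbf m$ with $\sum_n m_n=M$.
\end{theorem}

It suffices to prove the second statement. Applied with $\tilde M<M$ in place of $M$, it shows that a strategy which caches only $\tilde M$ messages costs more. We therefore assume $|\HH|=M$ from now on. Section~\ref{sec:converse} proves the lower bound, and Section~\ref{sec:achievability} proves the upper bound.

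\begin{remark}
For $N\geq2$, the queries and answers of our scheme depend on the cache only through its size, while the converse uses only the privacy of $\theta$ for a fixed cache. Thus the proof also gives the capacity for completely unknown private side information, which is the non-colluding case of \cite{CWJ}.
\end{remark}

\begin{remark}
For $N\geq 2$, a query consists of only $K$ digits in base $N$. The message size is $(N-1)N^K$, compared with $N^K$ in \cite{CWJ}, and both schemes use a field of size exponential in $K$. Theorem~\ref{main} does not concern these sizes. Still, Remark~\ref{small} shows that for uniform prefetching a variant of our scheme needs shorter messages than the scheme of \cite{WBU}.
\end{remark}

\section{Converse Proof}\label{sec:converse}

Fix a scheme and a cache $\HH$. (If the cache is random, condition on its value; this cannot increase $D$.) For $\HH\subseteq S\subseteq[K]$, define
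\begin{align}
f(S)=\sum_{n=1}^N H\big(A_n^{[\theta,\HH]}\mid Q_n^{[\theta,\HH]},W_S\big).
\end{align}
By \eqref{privacy}, this number is the same for every $\theta\notin\HH$.

\begin{lemma}\label{step}
If $\HH\subseteq S\subseteq[K]$ and $k\in[K]\setminus S$, then $f(S)\geq L-\delta+\frac1N f(S\cup\{k\})$.
\end{lemma}

\begin{proof}
Take $\theta=k$, omit the superscripts, and write $Q=Q_{1:N}$ and $A=A_{1:N}$. For any set $T$, \eqref{answer} and \eqref{indep} give $I(A_n;Q\mid Q_n,W_T)\leq I(W_{[K]};Q\mid Q_n,W_T)=0$. So we may replace $Q_n$ by $Q$ in the definition of $f$. Then
\begin{align}
f(S)&\geq H(A\mid Q,W_S) \label{c1}\\
&=I(W_k;A\mid Q,W_S)+H(A\mid Q,W_{S\cup\{k\}})\\
&\geq L-\delta+\frac1N f(S\cup\{k\}). \label{c2}
\end{align}
Here \eqref{c1} is subadditivity of entropy. In \eqref{c2}, the mutual information is at least $L-\delta$ by $H(W_k\mid Q,W_S)=L$ and \eqref{reliability}, and the joint entropy of the $N$ answers is at least the average of their entropies.
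\end{proof}

We have $D\geq f(\HH)$, and $f([K])=0$ by \eqref{answer}. Adding the $K-M$ uncached indices one at a time, Lemma~\ref{step} gives
\begin{align}
D\geq(L-\delta)\left(1+\frac1N+\cdots+\frac1{N^{K-M-1}}\right).
\end{align}
Since $\delta=o(L)$, the lower bound follows.

\section{Achievability Proof}\label{sec:achievability}

If $N=1$, the only database supplied the whole cache. It sends the other $K-M$ messages, which is private and attains \eqref{cost}. In the rest of this section, $N\geq2$. We begin with an example, on which the general proof does not depend.

\subsection{Motivating Example: $N=2$, $K=3$, $M=1$}

Let each message consist of $8$ symbols of $\FF_{11}$. A polynomial of degree less than $8$ with four prescribed roots carries $4$ symbols. We can therefore write the messages as pairs of such polynomials, $W_1=(a_0,a_1)$, $W_2=(b_0,b_1)$ and $W_3=(c_0,c_1)$, with the roots in Table~\ref{roots}. Each row splits the points $0,\dots,7$ according to one binary digit.

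\begin{table}[h]
\centering
\caption{Prescribed roots for $N=2$, $K=3$.}\label{roots}
\smallskip
\begin{tabular}{|c|c|c|}
\hline
Message & Block $0$ & Block $1$\\ \hline
$W_1$ & $a_0$: $0,2,4,6$ & $a_1$: $1,3,5,7$\\ \hline
$W_2$ & $b_0$: $0,1,4,5$ & $b_1$: $2,3,6,7$\\ \hline
$W_3$ & $c_0$: $0,1,2,3$ & $c_1$: $4,5,6,7$\\ \hline
\end{tabular}
\end{table}

Suppose the user holds $W_3$ and wants $W_1$. It asks database $1$ for the sum of one random block from each message, say $a_0+b_1+c_0$. It asks database $2$ for the same sum with the other block of $W_1$, namely $a_1+b_1+c_0$. Each database omits the constant and linear coefficients and sends the other six.

The user subtracts $c_0$. The polynomial $a_0+b_1$ vanishes at $2$ and $6$, which determines its two missing coefficients. Likewise, $a_1+b_1$ vanishes at $3$ and $7$. Now $b_1$ agrees with $a_0+b_1$ at the even points and with $a_1+b_1$ at the odd points. These eight values determine $b_1$, and hence $a_0$ and $a_1$. The cost is $\frac{12}{8}=1+\frac12$.

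\subsection{General Achievable Scheme}

Choose $N^K$ distinct elements of $\FF$, called \emph{points}, and label them bijectively by the strings of $K$ digits from $\ZZ_N$. The labeling is fixed and public. For $k\in[K]$ and $j\in\ZZ_N$, let $P_{k,j}(x)=\prod_\alpha(x-\alpha)$, where $\alpha$ runs over the $N^{K-1}$ points whose $k$th digit is $j$. Take $L=N(N^K-N^{K-1})$.

\begin{enumerate}
\item \emph{Blocks:} Cut $W_k$ into $N$ equal blocks, indexed by $j\in\ZZ_N$. Read block $j$ as the coefficient list of a polynomial of degree less than $N^K-N^{K-1}$, and multiply it by $P_{k,j}$. The product $w_{k,j}$ determines the block, has degree less than $N^K$, and satisfies
\begin{align}
w_{k,j}(\alpha)=0\quad\text{whenever the $k$th digit of the point $\alpha$ is $j$.} \label{vanish}
\end{align}

\item \emph{Queries:} The user draws $u$ uniformly from $\ZZ_N^K$ and sends $Q_n=u+ne_\theta$ to database $n$. Here $e_\theta$ is the $\theta$th unit vector, and addition is modulo $N$.

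\item \emph{Answers:} On receiving $q=(q_1,\dots,q_K)$, a database returns the coefficients of $x^{N^M},\dots,x^{N^K-1}$ in
\begin{align}
w_{1,q_1}+w_{2,q_2}+\cdots+w_{K,q_K}.
\end{align}
\end{enumerate}

\begin{lemma}\label{scheme}
For every $\HH$ of size $M$ and every $\theta\notin\HH$, the scheme is private and the user recovers $W_\theta$ without error.
\end{lemma}

\begin{proof}
\emph{Privacy.} Whatever $\theta$ and $\HH$ are, $Q_n$ is uniform on $\ZZ_N^K$ and independent of the messages, and $A_n$ is the same function of $Q_n$ and the messages. This gives \eqref{privacy}.

\emph{Restoring the coefficients.} Let $q$ be one of the $N$ queries. By subtracting the cached terms from the answer, the user learns $Z_q=\sum_{k\notin\HH}w_{k,q_k}$ up to an additive polynomial of degree less than $N^M$. By \eqref{vanish}, $Z_q$ vanishes at every point whose $k$th digit is $q_k$ for all $k\notin\HH$. There are $N^M$ such points, as the $M$ digits indexed by $\HH$ are free. Interpolation at these points gives the missing polynomial, and hence $Z_q$.

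\emph{Removing the interference.} We have $Z_{Q_n}=w_{\theta,u_\theta+n}+R$, where $R=\sum_{k\notin\HH\cup\{\theta\}}w_{k,u_k}$ does not depend on $n$. So the user knows $w_{\theta,j}+R$ for every $j\in\ZZ_N$. By \eqref{vanish}, this polynomial agrees with $R$ at the points whose $\theta$th digit is $j$. The user thus knows $R$ at all $N^K$ points. It interpolates $R$ and subtracts it to obtain every $w_{\theta,j}$.
\end{proof}

\subsection{Normalized Download Cost}

Each database sends $N^K-N^M$ symbols, so
\begin{align}
\frac DL\leq\frac{N(N^K-N^M)}{N(N^K-N^{K-1})}
=\frac{1-(\frac1N)^{K-M}}{1-\frac1N}
=1+\frac1N+\cdots+\frac1{N^{K-M-1}}. \label{rate}
\end{align}
This completes the proof of Theorem~\ref{main}.

\begin{remark}\label{small}
For uniform prefetching, $m_n=m=M/N\geq1$, reference \cite{WBU} also reduces the message size to $N^{K-m}$. The following variant of our scheme, which Theorem~\ref{main} does not need, reduces it to $(N-1)N^{K-m-1}$.

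Put $K'=K-m$ and $M'=M-m$, so that $1\leq M'<K'$. Use $N^{K'-1}$ points, labeled by the strings in $\ZZ_N^{K'}$ with digit sum zero, and polynomials of degree less than $N^{K'-1}$. Prescribing any $s<K'$ digits leaves $N^{K'-1-s}$ points. In particular, a block carries $N^{K'-1}-N^{K'-2}$ symbols, and $L=(N-1)N^{K'-1}$.

Independently of $u$, the user draws a uniform injection $[K]\setminus\HH\to[K']$. For each $n$, it extends this map uniformly at random to a bijection $\pi_n\colon[K]\setminus\HH_n\to[K']$, and sends $(Q_n,\pi_n)$. Database $n$ sums over $k\notin\HH_n$ only, encodes message $k$ using digit $\pi_n(k)$ in place of digit $k$, and omits the lowest $N^{M'-1}$ coefficients.

The pair $(Q_n,\pi_n)$ is uniform on a set that depends only on $\HH_n$, so the scheme is private. All databases encode the uncached messages in the same way. These messages use $K'-M'<K'$ distinct digits, so each $Z_q$ has $N^{M'-1}$ known roots. Decoding therefore proceeds as in Lemma~\ref{scheme}. The numerator and denominator of the first fraction bounding $D/L$ in \eqref{rate} are both divided by $N^{m+1}$, so the cost is unchanged.
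\end{remark}

\section{Conclusion}

We have given a short proof of the capacity theorem of \cite{WBU}, for all $N$, all $M<K$, and every prefetching strategy that fills the cache. The lower bound follows by iterating one entropy inequality. The upper bound comes from writing the message blocks as polynomials with prescribed roots. In this form, the optimal cost for $N\geq2$ can be read off directly. One block has $N^{K-1}$ prescribed roots, blocks from $K-M$ different messages share $N^M$ of them, and the cost is the ratio of $N^K-N^M$ to $N^K-N^{K-1}$.

\end{document}
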